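# LEAST FAVORABLE PRIORS FOR A NORMAL MEAN IN A SMALL BALL

Claude

*Autonomous unpublished manuscript*

For a real parameter in a short interval and a strictly convex loss there is, under regularity conditions, a least favorable prior with two atoms. We ask what replaces this prior when the mean of a $d$-variate normal distribution, $d\ge2$, with fixed known covariance matrix lies in a ball of radius $m\to0$. For squared error we show that the rescaled least favorable prior converges to a law whose support is the whole sphere and which is determined by an oblique derivative problem. For $d=2$ and a nonspherical covariance matrix, the limit density is a Jacobi theta function. In that case the prior itself has finitely many atoms for small $m$, but their number grows like $6\log(1/m)/\log\log(1/m)$ as the disc shrinks. In the same bivariate model every other loss $|\theta-a|^p$, $p>1$, leads to exactly four atoms for small $m$, except for $p=6$, where we prove that there are at most six.

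## 1. Introduction

Prior knowledge about a vector parameter often takes the form of a bound on its distance from a nominal value. A minimax estimator that uses such a bound is found through a least favorable prior, and this prior is rarely known. The main exception occurs when the bound is tight. Bader and Bischoff (2003) consider a real parameter in a short interval, smooth densities and a large class of strictly convex losses. Their conclusion is the same throughout this class: a prior on the two endpoints is least favorable.

This suggests two general rules:

- a small parameter space has a simple least favorable prior,
- the form of this prior does not depend on which strictly convex loss is used.

We test both rules on the nearest multivariate problem, a normal mean in a small Euclidean ball, where the components of the observation may be correlated or have unequal variances. Both rules fail, already in the plane. For the losses $|\theta-a|^p$ with $p>1$, $p\ne2,6$, four points take the place of the two endpoints, but their configuration changes at $p=2$ and at $p=6$. For squared error the number of points tends to infinity as the disc shrinks. We find its exact rate of growth and the limiting distribution of the mass, and we find the latter in every dimension.

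Section 2 reviews earlier work, and Section 3 states the results together with examples. The limit law is derived in Section 4. In Section 5 we count the atoms under squared error, and in Section 6 we treat the other losses.

## 2. Historical remarks on small parameter spaces

Casella and Strawderman (1981) and Zinzius (1981) proved that the two-point prior is least favorable for a normal mean in a short interval under squared error. Bischoff and Fieger (1992) studied the losses $|\theta-a|^p$, and Bader and Bischoff (2003) gave a general version of the underlying convexity argument.

In several dimensions DasGupta (1985) showed, for squared error and under regularity conditions, that a small convex parameter set has a least favorable prior on its boundary. This leaves open how the mass is spread over the boundary. For a ball and a spherical covariance matrix, invariance forces the uniform distribution; see Berry (1990) and Marchand and Perron (2002) for the range of radii in which it is least favorable. A bivariate problem outside this setting was treated with the convexity argument by Bischoff, Fieger and Ochtrop (1995).

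One might suspect that the infinite support in the spherical case is caused only by the symmetry. Indeed, without any observation two antipodal points are least favorable on a ball. So we ask when the following analogue of the two-point theorem holds.

**Statement 2.1.** *There is a number $n$ such that on every sufficiently small ball some least favorable prior is carried by at most $n$ points.*

The closest result known to us concerns channel capacity. Dytso, Barletta and Kramer (2024) maximize the mutual information over inputs in an ellipse, in standard bivariate Gaussian noise. They prove that for a small noncircular ellipse the optimal input has finite support, and they determine when it consists of the two ends of the major axis. Their finiteness proof continues the optimality condition analytically, a device that goes back to Ghosh (1964) in minimax theory. Dytso, Yagli, Poor and Shamai (2020) bound the number of atoms of a scalar optimal input by counting zeros of holomorphic functions. We use both ideas in Section 5. Barletta and Dytso (2026) give lower bounds for the number of shells of the least favorable prior in the spherical case, which take effect for large radii. We know of no earlier determination of the least favorable prior on a small ball for a nonspherical covariance matrix.

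We shall use the following standard result (Wald, 1950, Chapter 3).

**Theorem 2.1.** *Let the parameter space and the action space be compact, let the loss be continuous, and let the densities depend $L^1$-continuously on the parameter. Then a minimax rule and a least favorable prior exist. Every minimax rule is Bayes for every least favorable prior, and its risk is maximal at each support point of such a prior.*

## 3. Main results and examples

We observe $X\sim N_d(\theta,\Sigma)$, where $d\ge2$, $\Sigma$ is known and positive definite, and $|\theta|\le m$. The loss is $|\theta-a|^p$ with $p>1$ and $|\cdot|$ the Euclidean norm. After a rotation we may assume that $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$. Put $\Gamma=\Sigma^{-1}$.

Let $B$ be the closed unit ball and $S$ the unit sphere. Priors are always described as distributions of $u=\theta/m$ on $B$. In all limits $m\to0$ with $\Sigma$ and $p$ fixed. For a differentiable function $U$ on the ellipsoid $\Gamma B$ we write
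$$\mathcal TU(v)=v\cdot(\nabla U)(\Gamma v),\qquad v\in S.$$

**Theorem 3.1.** *There is exactly one probability measure $\rho$ on $S$ such that*
$$\int_S\mathcal TU\,d\rho=0\quad\text{for every harmonic polynomial }U.\tag{3.1}$$
*Its support is $S$. For $p=2$ the least favorable prior $\pi_m$ is unique and converges weakly to $\rho$ as $m\to0$.*

**Remark 3.1.** Consider the obliquely reflected Brownian motion $dZ=\Sigma\,d\beta-\Sigma Z\,dl$ in $B$, where $\beta$ is a standard Brownian motion and $l$ is the local time on $S$. Itô's formula for $U(\Gamma Z)$ shows that (3.1) is the balance equation for its stationary boundary measure. This interpretation is not needed below.

In the plane we write $v=(\cos\varphi,\sin\varphi)$ for the points of $S$.

**Theorem 3.2.** *Let $d=2$, $p=2$, $\sigma_1>\sigma_2$, and $q=(\sigma_1^2-\sigma_2^2)/(\sigma_1^2+\sigma_2^2)$.*

(a) *The limit $\rho$ has the density*
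$$\frac1{2\pi}\vartheta_3(\varphi,q)=\frac1{2\pi}\Big(1+2\sum_{j\ge1}q^{j^2}\cos2j\varphi\Big).$$

(b) *For all sufficiently small $m$ the support of $\pi_m$ is a finite subset of $S$, and its cardinality $N(m)$ satisfies*
$$N(m)=(6+o(1))\,\frac{\log(1/m)}{\log\log(1/m)}.$$

For the other losses put
$$k_p(x)=\frac{x\,(2+(p-2)x)}{(1+(p-2)x)^2},\qquad0\le x\le1.$$
Since $k_p(0)=0$ and $k_p'(x)=2(1+(p-2)x)^{-3}>0$, there is a unique $x_p\in(0,1)$ with
$$\sigma_1^{-2}k_p(x_p)=\sigma_2^{-2}k_p(1-x_p).\tag{3.2}$$

**Theorem 3.3.** *Let $d=2$, $\sigma_1\ne\sigma_2$, $p>1$ and $p\ne2$. For all sufficiently small $m$ the following holds.*

(a) *If $2<p<6$, the least favorable prior is unique and its support is $\{(\pm1,0),(0,\pm1)\}$. Antipodal points have equal mass, and the total mass of $(\pm1,0)$ tends to $x_p$.*

(b) *If $p<2$ or $p>6$, the least favorable prior is unique and gives mass $1/4$ to each of four points $(\pm\cos\varphi_m,\pm\sin\varphi_m)$, where $\cos^2\varphi_m\to x_p$.*

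(c) *If $p=6$, every least favorable prior has at most six support points.*

Thus under squared error Statement 2.1 is false for every $\Sigma$ and every $d\ge2$. In the nonspherical bivariate model it is true if and only if $p\ne2$. We do not decide whether the support of $\pi_m$ can be finite for small $m$ when $d\ge3$.

**Example 3.1.** Let two measurements have equal variances and correlation $q\in(0,1)$. The eigenvalues of the covariance matrix are proportional to $1\pm q$. In the original coordinates the limit density under squared error is therefore $\vartheta_3(\varphi-\pi/4,q)/2\pi$, so the nome of the theta function is the correlation coefficient.

**Example 3.2.** In any dimension, quadratic $U$ in (3.1) give $\int vv^{\top}d\rho=\Sigma/\operatorname{tr}\Sigma$. So $\rho$ favors the directions in which the observation is least precise. It nevertheless charges every open subset of $S$, however unequal the variances are.

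## 4. The limit of the least favorable prior

Put $\tau=m^2$ and $Y=m\Gamma X\sim N_d(\tau\Gamma u,\tau\Gamma)$. We estimate $u\in B$ from $Y$ with loss $|u-a|^p$, and it suffices to allow $a\in B$. The likelihood ratio with respect to $u=0$ is
$$f_u(y)=\exp(u\cdot y-\tau\,u\cdot\Gamma u/2).$$
The dot product is extended bilinearly to complex vectors.

By strict convexity each prior has a unique Bayes estimator. By Theorem 2.1 the minimax estimator $\delta$ is therefore unique. We write $r$ for its risk function and $r^*=\max_Br$. The estimator $0$ shows that $r^*\le1$.

A measure is called *symmetric* if it is invariant under all sign changes of coordinates. The Bayes risk is concave in the prior, so averaging gives a symmetric least favorable prior $\pi_m$. In particular, $\delta$ is odd.

The first lemma is a version of DasGupta's boundary result for our losses.

**Lemma 4.1.** *Let $p>1$. For small $m$ all maximizers of $r$ lie on $S$.*

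*Proof.* Let $r_0(u)=E_0|\delta(Y)-u|^p$. We have $f_u\to1$ and $\nabla_uf_u\to0$ in $L^1(P_0)$, uniformly on $B$. Hence $r-r_0\to0$ in $C^1(B)$. For fixed $u\in S$ this gives
$$E_0\,\tfrac12\big(|u-\delta(Y)|^p+|u+\delta(Y)|^p\big)=r_0(u)\le1+o(1).$$
The integrand is a continuous function of $\delta(Y)\in B$ and exceeds $1$ unless $\delta(Y)=0$. Hence $\delta(Y)\to0$ in $P_0$-probability, and $r\to|u|^p$ in $C^1(B)$. So the maximizers approach $S$, and near $S$ the radial derivative of $r$ is positive. □

**Lemma 4.2.** *Exactly one probability measure $\rho$ on $S$ satisfies (3.1), and its support is $S$.*

*Proof.* Let $U\in C^1(\Gamma B)$ be harmonic in the interior and not constant. It is maximal at a boundary point $\Gamma v$, where the outer normal has direction $\Sigma v$. By Hopf's lemma $\nabla U(\Gamma v)$ is a positive multiple of $\Sigma v$. Since $v\cdot\Sigma v>0$, and since the same applies to $-U$,
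$$\mathcal TU>0\text{ at a maximum of }U,\qquad\mathcal TU<0\text{ at a minimum of }U.\tag{4.1}$$

Let $\mathcal P_k$ be the space of restrictions to $S$ of real polynomials of degree at most $k$. It has the same dimension as the space of harmonic polynomials of degree at most $k$. By (4.1) the map $U\mapsto U(0)+\mathcal TU$ from the latter space into $\mathcal P_k$ is injective, and hence it is bijective.

For $f=U(0)+\mathcal TU$ put $\Lambda f=U(0)$. Then $\Lambda1=1$, and (4.1) shows that $f\ge0$ implies $\Lambda f\ge0$. By the theorems of Stone–Weierstrass and Riesz, $\Lambda$ is integration against a probability measure $\rho$. This measure satisfies (3.1), and any other solution has the same moments.

Now let $f\ge0$ be smooth and not constant on $S$. On a smooth bounded domain, Laplace's equation with the boundary condition $U+b\cdot\nabla U=f$ has a solution that is $C^2$ up to the boundary whenever $b$ is smooth and points strictly outward (Gilbarg and Trudinger, 1983, Theorem 6.31). So there is a nonconstant harmonic $U$ with $U(\Gamma v)+\mathcal TU(v)=f(v)$ on $S$. By (4.1), $\min U>0$.

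If $f_1=U_1(0)+\mathcal TU_1$ is a polynomial with $f_1\ge f$, then
$$U_1(0)-\min U\ge\mathcal T(U-U_1)\quad\text{on }S.$$
The right side is nonnegative somewhere, so $\int f_1\,d\rho\ge\min U$. Letting $f_1\to f$ uniformly gives $\int f\,d\rho>0$. Hence $\rho$ has full support. □

For the rest of this section and in Section 5, let $p=2$. Then
$$\delta=\nabla K,\qquad K=\log G,\qquad G(y)=\int f_v(y)\,\pi_m(dv).$$
The estimator determines $G$ up to a factor, and hence it determines the prior. So the least favorable prior is unique.

For complex $y$ with $|\operatorname{Im}y|\le1$ we have $\operatorname{Re}G(y)\ge\cos(1)\,G(\operatorname{Re}y)$, while each partial derivative of $G$ at $y$ has modulus at most $G(\operatorname{Re}y)$. Thus $K$ is holomorphic in this tube, and each of its derivatives of positive order is bounded there, uniformly in $m$. The same is true of
$$W(y)=E\,K(y+\sqrt\tau\,\xi),\qquad\xi\sim N_d(0,\Gamma).$$

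Let $m$ be so small that $\pi_m$ is carried by $S$. Then $\Delta G=G$, that is, $\nabla K\cdot\nabla K=1-\Delta K$. Consequently
$$r(u)=2-2u\cdot(\nabla W)(\tau\Gamma u)-(\Delta W)(\tau\Gamma u),\qquad u\in S.\tag{4.2}$$
Moreover, $\nabla K(0)=\nabla W(0)=0$. So $E_u\delta(Y)$ and $E_u|\delta(Y)|^2$ are $O(\tau)$, and
$$r^*=1+O(\tau).\tag{4.3}$$

Finally, if $z\in\mathbb C^d$ and $z\cdot z=0$, then $y\mapsto(z\cdot y)^k$ is harmonic, and (3.1) gives
$$\int(z\cdot v)(z\cdot\Gamma v)^{k-1}\rho(dv)=0,\qquad k\ge1.\tag{4.4}$$

*Proof of Theorem 3.1.* Only the convergence remains. Suppose that $\pi_m\to\mu\ne\rho$ along a sequence. Let $\nu=\mu-\rho$, and let $k\ge1$ be the least integer for which $\nu$ does not annihilate $\mathcal P_k$.

Since $\rho$ has full support, the inner product of $L^2(\rho)$ is nondegenerate on $\mathcal P_{k-1}$. Hence there are $g_m\in\mathcal P_{k-1}$ with $g_m\to0$ such that $\rho_m=(1+g_m)\rho$ agrees with $\pi_m$ on $\mathcal P_{k-1}$. Eventually $\rho_m$ is a probability measure, and then $\int r\,d(\pi_m-\rho_m)\ge0$.

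Let $\kappa_\mu$ be the homogeneous Taylor term of degree $k$ of $\log\int e^{v\cdot y}\mu(dv)$, and define $\kappa_\rho$ in the same way. The corresponding term of $W$ converges to $\kappa_\mu$. By (4.2), the function $r$ on $S$ is therefore the sum of an element of $\mathcal P_{k-1}$ and
$$-2\tau^{k-1}\big\{u\cdot(\nabla\kappa_\mu)(\Gamma u)+o(1)\big\},$$
uniformly in $u$. It follows that
$$\int u\cdot(\nabla\kappa_\mu)(\Gamma u)\,\nu(du)\le0.\tag{4.5}$$

By (4.4), $\int(z\cdot v)e^{s\,v\cdot\Gamma z}\rho(dv)=0$ for all $s$ whenever $z\cdot z=0$. Divide by $\int e^{s\,v\cdot\Gamma z}\rho(dv)$ and take the coefficient of $s^{k-1}$. This shows that the homogeneous polynomial $z\cdot(\nabla\kappa_\rho)(\Gamma z)$ vanishes on the cone $z\cdot z=0$. As $z\cdot z$ has no repeated factor for $d\ge2$, it divides this polynomial. The restriction of the polynomial to $S$ thus lies in $\mathcal P_{k-1}$ and is annihilated by $\nu$.

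The moments of $\mu$ and $\rho$ of order below $k$ agree, so $\kappa_\mu(y)-\kappa_\rho(y)=\int(v\cdot y)^k\nu(dv)/k!$. Hence $(k-1)!$ times the left side of (4.5) equals
$$\iint(u\cdot v)(u\cdot\Gamma v)^{k-1}\nu(du)\,\nu(dv)=\Big\|\int v\otimes(\Gamma^{1/2}v)^{\otimes(k-1)}\,\nu(dv)\Big\|^2.$$
This is positive by the choice of $k$, which contradicts (4.5). □

## 5. The number of atoms under squared error

Let $d=2$ and $\sigma_1>\sigma_2$. Rescaling $X$ multiplies $m$ by a constant, which does not affect Theorem 3.2. So we assume $\Gamma=\operatorname{diag}(1-q,1+q)$ and put
$$c=1-q^2,\qquad t=\tau/4,\qquad\lambda=q^{-1/2}e^{-i\varphi},\qquad\chi_k=\lambda(\lambda-\lambda^{-1})^{k-1}.$$
Throughout, $m$ is small. The letter $C$ denotes large constants that may change from line to line. These and all $O$-constants are independent of $m$ and of the indices $k$ and $n$. For a symmetric signed measure $\nu$ on $S$ let $\hat\nu_k=\int\cos k\varphi\,d\nu$, which vanishes for odd $k$.

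**Lemma 5.1.** *We have $\int\chi_k\,d\rho=0$ for $k\ge1$. For even $k\ge2$ there are real numbers $a_{kj}$ with $a_{kk}=1$ and $\sum_j|a_{kj}|\le2^k$ such that every symmetric $\nu$ satisfies*
$$\hat\nu_k-q^{k-1}\hat\nu_{k-2}=q^{k/2}\sum_{j=1}^ka_{kj}\int\chi_j\,d\nu.\tag{5.1}$$
*In particular $\hat\rho_{2j}=q^{j^2}$.*

*Proof.* The vector $z=q^{-1/2}(1,-i)$ satisfies $z\cdot z=0$, $z\cdot v=\lambda$ and $z\cdot\Gamma v=\lambda-\lambda^{-1}$. So the first claim is (4.4).

The functions $l_j=\lambda^j+(-\lambda)^{-j}$ satisfy $l_0=2$, $l_1=\lambda-\lambda^{-1}$ and $l_{j+1}=l_1l_j+l_{j-1}$. Thus $l_{k-1}$ is a monic polynomial of degree $k-1$ in $l_1$, whose coefficients are nonnegative with sum at most $2^k$. For even $k$,
$$q^{k/2}\lambda\,l_{k-1}=e^{-ik\varphi}-q^{k-1}e^{i(k-2)\varphi},$$
and integration gives (5.1). The measure $\rho$ is symmetric, being the limit of $\pi_m$. So $\hat\rho_{2j}=q^{2j-1}\hat\rho_{2j-2}$. □

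To count the atoms we continue the risk function from $S$ to complex points at distance of order $1/t$. There its expansion in $t$ has meromorphic coefficients. We shall see that a double pole appears at order $t^3$, and that it cannot be cancelled. On the other hand, $n$ atoms force the expansion to vanish up to an error of about $1/n!$. The two effects balance when $n!\approx t^{-3}$.

Introduce linear coordinates $(x,\eta)$ for $y\in\mathbb C^2$ by
$$v\cdot y=x(\lambda-\lambda^{-1})+\eta\lambda\quad\text{for all }v\in S.$$
Both $\lambda$ and $\lambda^{-1}$ are linear forms in $v$, and $2v\cdot\Gamma v=c\lambda^2-(\lambda-\lambda^{-1})^2$. Hence
$$\Delta=\partial_\eta(\partial_\eta-\partial_x),\qquad\tfrac\tau2\,\nabla\cdot\Gamma\nabla=t(c\,\partial_\eta^2-\partial_x^2).\tag{5.2}$$

For $u=(\cos\psi,\sin\psi)$ put $s=s_0e^{i\psi}$, where $s_0=2t\sqrt q$. Then $4t\,u\cdot v=s\lambda+4t^2s^{-1}\lambda^{-1}$, and the point $\tau\Gamma u$ has the coordinates
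$$(x,\eta)=\big(s-4t^2/s,\ 4ct^2/s\big).\tag{5.3}$$
Since $r$ is an entire function of $u$, the function $F(s)=2t(r^*-r(u))$ extends holomorphically to $s\ne0$. By (4.2),
$$F(s)=2t(r^*-2)+sW_\eta+\frac{4t^2}s(W_\eta-W_x)+2t(W_{\eta\eta}-W_{x\eta}),\tag{5.4}$$
with the derivatives taken at (5.3).

Define
$$H(x,\eta)=\int\exp\{x(\lambda-\lambda^{-1})+\eta\lambda+t(\lambda-\lambda^{-1})^2\}\,d\pi_m,$$
$$g(s)=H(s,0),\qquad h(s)=H_\eta(s,0),\qquad\varepsilon=\max_{|s|\le1}|h(s)|\le C.$$
Fix $s_1\in(0,1/4)$ so small that the polydisc $|x|,|\eta|\le4s_1$ lies in the tube of Section 4, and that $|H-1|\le1/2$ on it for all small $t$. Then (5.4) remains valid for $s_0\le|s|\le s_1$. Put $\|F\|=\max_{|s|=s_1}|F(s)|$.

Let $\mathcal E$ be the class of entire functions $E$, depending on $m$, such that $|E(s)|\le Ce^{C|s|}$ uniformly in $m$. This class contains $g$ and $h$ and is closed under sums, products and differentiation. Since $g$ is even, it also contains $g'/s$ and $(g'/s)'/s$.

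**Lemma 5.2.** *There are $E_2,E_3\in\mathcal E$ such that, with*
$$\Phi=\frac{sh+t^2E_2}g,\qquad\Psi=\frac{c^3}3\,s\,g'g''+\Big(c^2+\frac2{s^2}\Big)(g')^2,$$
*we have on $|s|=s_1$*
$$F=\Phi-t\Phi''+\frac{2t(h'-csh)+t^3E_3}g-\frac{4t^3\Psi}{g^2}+O(t^4+t^2\varepsilon+t\varepsilon^2).\tag{5.5}$$

*Proof.* Put $\omega=t^3+t\varepsilon+\varepsilon^2$, $P=g'/g$ and $Q=g''/g$. The estimates in the first two steps hold on fixed complex neighborhoods of $\{|x|\le s_1,\ \eta=0\}$, so they may be differentiated by Cauchy's inequalities.

*Step 1: expansion of $W$.* For small $\alpha$ let $K^\alpha$ be the logarithm of the integral defining $H$, with the additional factor $e^{-\alpha\lambda^2/2}$ in the integrand. Then $K^0=L:=\log H$ and $K^{2ct}=K$. The operator $\mathcal D=\partial_\alpha+\frac12\partial_\eta^2$ commutes with $\partial_\eta$ and satisfies
$$\mathcal DK^\alpha=-\tfrac12(\partial_\eta K^\alpha)^2,\qquad\mathcal D(f_1f_2)=f_1\mathcal Df_2+f_2\mathcal Df_1+\partial_\eta f_1\,\partial_\eta f_2.$$
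These rules determine $V=\sum_{j\le3}\frac{\alpha^j}{j!}(\mathcal D^jK^\alpha)|_{\alpha=0}$. With $L_j=\partial_\eta^jL$ we obtain
$$\begin{aligned}V=L&-\frac\alpha2L_1^2+\frac{\alpha^2}4\big(2L_1^2L_2-L_2^2\big)\\&+\frac{\alpha^3}{12}\big(4L_2^3+6L_1L_2L_3-L_3^2-6L_1^2L_2^2-2L_1^3L_3\big).\end{aligned}$$
From now on $\alpha=2ct$. Apply Taylor's formula to the Gaussian average that defines $W$, using (5.2), and then to $K^\alpha$ as a function of $\alpha$. The result is
$$W=\sum_{j\le3}\frac{(-t)^j}{j!}\,\partial_x^{2j}V+O(t^4).\tag{5.6}$$

*Step 2: values on $\eta=0$.* We have $H_{\eta\eta}=H_{x\eta}+H$. So on $\eta=0$ the first four $\eta$-derivatives of $H$ are $h$, $g+h'$, $g'+O(\varepsilon)$ and $g''+g+O(\varepsilon)$. Hence
$$L_1=\frac hg,\quad L_2=1+\frac{h'}g+O(\varepsilon^2),\quad L_3=P+O(\varepsilon),\quad L_4=Q-2+O(\varepsilon).$$
Differentiating $V$ and inserting these values, we get on $\eta=0$
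$$\begin{aligned}b:=V_\eta&=(1-\alpha)\frac hg-\frac{\alpha^2}2P+\frac{\alpha^3}6P(11-Q)+O(t\omega),\\V_{\eta\eta}&=1-\alpha+2\alpha^2+\frac{h'}g-\frac{\alpha^2}2(P^2+Q)+O(\omega),\end{aligned}$$
as well as $V_{\eta\eta\eta}=P+O(t+\varepsilon)$ and $V_x=P+O(t^2+\varepsilon)$. In particular, $b$ and $V_{\eta\eta}-(1-\alpha)$ are $O(t^2+\varepsilon)$.

*Step 3: values at the point (5.3).* For $|s|=s_1$ this point is within $O(t^2)$ of $(s,0)$. By (5.6) and Step 2 the derivatives in (5.4) are
$$\begin{aligned}W_\eta&=b-tb''+4ct^2(1-\alpha)/s+O(t\omega),&W_{x\eta}&=b'+O(\omega),\\W_{\eta\eta}&=V_{\eta\eta}+4ct^2P/s+O(\omega),&W_x&=P-tP''+O(t^2+\varepsilon),\end{aligned}$$
where the right sides are evaluated at $(s,0)$. With $\gamma=2t(r^*-1+\alpha^2)$ we arrive at
$$F=\gamma+sb-t(sb)''-\frac{4t^2}s(P-tP'')+2t\frac{h'}g-t\alpha^2(P^2+Q)+\frac{8ct^3}sP+O(t\omega).\tag{5.7}$$

Put $E_2=t^{-2}\gamma g-2c^2sg'-4g'/s$, which belongs to $\mathcal E$ by (4.3). Then
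$$\gamma+sb-\frac{4t^2}sP=\Phi-\alpha s\frac hg+\frac{\alpha^3}6sP(11-Q)+O(t\omega),$$
and therefore $t(sb)''=t\Phi''+4t^3(P/s)''+O(t\omega)$. Also, since $P'=Q-P^2$,
$$\frac{P''}s-\Big(\frac Ps\Big)''=\frac{2(Q-P^2)}{s^2}-\frac{2P}{s^3}.$$
Substituting these three relations into (5.7) gives (5.5), with
$$E_3=\tfrac{44}3c^3sg'-4c^2g''+8cg'/s+8(g'/s)'/s.\qquad\square$$

The next lemma shows that the double poles in (5.5) are really present.

**Lemma 5.3.** *For small $m$ the function $g$ has a zero $z_m$ such that $z_m$ converges and $\Psi(z_m)$ has a nonzero limit as $m\to0$.*

*Proof.* By Theorem 3.1, $g$ converges locally uniformly to $g_0(s)=\int e^{s(\lambda-\lambda^{-1})}d\rho$. Let $\Psi_0$ be formed from $g_0$ as $\Psi$ is formed from $g$. By Hurwitz's theorem it suffices to find a zero of $g_0$ at which $\Psi_0\ne0$.

We use standard properties of the Bessel functions $J_n$ (Watson, 1944). Their generating function, Lemma 5.1 and the three-term recurrence give
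$$g_0(s)=\sum_{j\in\mathbb Z}q^{j^2-j}J_{2j}(2s)=\frac{f(s)}s,\qquad f(s)=\sum_{j\ge0}(2j+1)q^{j(j+1)}J_{2j+1}(2s).$$
Van der Corput's lemma applied to Bessel's integral gives $|J_n(x)|\le C(1+|n|)x^{-1/2}$ for $x>0$. Also $2J_n'=J_{n-1}-J_{n+1}$. So the asymptotic formula for $J_n$ may be inserted term by term, and as $s\to+\infty$,
$$\sqrt{\pi s}\,f(s)=A\cos(2s-\tfrac{3\pi}4)+o(1),\qquad\sqrt{\pi s}\,f'(s)=-2A\sin(2s-\tfrac{3\pi}4)+o(1).$$
By Jacobi's identity,
$$A=\sum_{j\ge0}(-1)^j(2j+1)q^{j(j+1)}=\prod_{j\ge1}(1-q^{2j})^3>0.$$
Thus $f$ has arbitrarily large positive zeros, and at these zeros $|f'|$ is of exact order $s^{-1/2}$.

Bessel's equation gives $s^2f''+sf'+4s^2f=O(s^{-1/2})$. Along the zeros we therefore have $sf''/f'\to-1$, and so $sg_0''/g_0'=sf''/f'-2\to-3$. Hence along them
$$\Psi_0/(g_0')^2\to c^2-c^3=c^2q^2>0.$$
Any sufficiently large zero has the required property. □

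We now use the atoms. Identify $S$ with the unit circle in $\mathbb C$. For distinct support points $w_1,\dots,w_n$ of $\pi_m$ put
$$T(w)=\prod_{j=1}^n\Big(2-\frac w{w_j}-\frac{w_j}w\Big)=\sum_{|k|\le n}T_kw^k.\tag{5.8}$$
Then $T\ge0$ on $S$, $|T_n|=1$ and $\sum_k|T_k|\le4^n$. We write $[E]_k$ for the coefficient of $s^k$ in $E$.

**Lemma 5.4.** *Let $\pi_m$ have at least $n\ge1$ support points. Let $Z$ be $g$ or $g^2$, and let $E\in\mathcal E$ satisfy $|E-ZF|\le\beta$ on $|s|=s_1$. Then*
$$|[E]_k|\le C^n(\beta+t\|F\|),\qquad0\le k<n,$$
*and $[E]_n$ differs from a nonnegative multiple of $T_n$ by at most the same bound. On each fixed disc,*
$$|E|\le C^n\big(\beta+t\|F\|+1/n!\big).\tag{5.9}$$

*Proof.* The function $F(s_0w)$ is nonnegative on $S$ and vanishes at each $w_j$, so it vanishes there at least to second order. Hence $D(w)=F(s_0w)/T(w)=\sum_jD_jw^j$ is holomorphic for $w\ne0$. It is nonnegative on $S$, so $D_0\ge0$.

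Let $R=s_1/s_0$, which is of order $1/t$. By symmetry $F(s_0w)=F(s_0/w)$. On both circles $|w|=R^{\pm1}$ we thus have $|F(s_0w)|\le\|F\|$ and $|T(w)|\ge(R/2)^n$. It follows that $|D_j|\le2^nR^{-n-|j|}\|F\|$. Since $[F]_k=s_0^{-k}\sum_jT_jD_{k-j}$, we obtain
$$|[F]_k|\le C^ns_0^{n-k}\|F\|\quad(k\in\mathbb Z),\qquad[F]_n=s_0^{-n}D_0T_n+O(C^nt\|F\|).$$

Now $|[Z]_j|\le Cs_1^{-j}$, and $Z(0)$ is real by symmetry and close to $1$. Hence $[ZF]_k=O(C^nt\|F\|)$ for $k<n$, and
$$[ZF]_n=Z(0)s_0^{-n}D_0T_n+O(C^nt\|F\|).$$
Together with $|[E-ZF]_k|\le\beta s_1^{-k}$, this proves the claims about the coefficients. For $k\ge n$, membership in $\mathcal E$ gives $|[E]_k|\le C^k/k!$. Summing the Taylor series yields (5.9). □

Put $\ell=\log(1/t)/\log\log(1/t)$. For $n\le4\ell$ we have $C^n=t^{-o(1)}$.

**Corollary 5.1.** *Let $\pi_m$ have at least $n$ support points, where $1\le n\le4\ell$. Put $M=\max_{|s|\le1}|g\Phi|$. Then*
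$$M+\|F\|\le C^n(t^3+1/n!),\qquad\varepsilon\le M+Ct^2.$$

*Proof.* The function $g\Phi=sh+t^2E_2$ belongs to $\mathcal E$, and the bound on $\varepsilon$ follows from the maximum principle. On $|s|=s_1$ both $\Phi$ and $\Phi''$ are $O(\varepsilon+t^2)$. So (5.5) gives $\|F\|\le C(\varepsilon+t^2)$ and
$$gF=g\Phi+O(t\varepsilon+t^3)\quad\text{on }|s|=s_1.\tag{5.10}$$
By (5.9), $M\le C^n(tM+t^3+1/n!)$. Since $C^nt\to0$, the bound on $M$ follows, and (5.10) then gives the bound on $\|F\|$. □

*Proof of Theorem 3.2.* Part (a) follows from Lemma 5.1. By Poisson summation the density is a periodized Gaussian, so it is bounded away from zero.

Since $\ell\sim2\log(1/m)/\log\log(1/m)$, part (b) asserts that $N(m)\sim3\ell$. Fix $\zeta\in(0,1)$.

*Upper bound.* Suppose that, along a sequence $m\to0$, the support has at least $n=\lceil(3+\zeta)\ell\rceil$ points. This includes the case of an infinite support. Then $1/n!=t^{3+\zeta+o(1)}$. Corollary 5.1 gives $\varepsilon\le Ct^2$, $\|F\|\le C^nt^3$, and $|\Phi''|\le C^nt^3$ on $|s|=s_1$. By (5.5) the function
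$$E=g\,\{sh+t^2E_2+2t(h'-csh)+t^3E_3\}-4t^3\Psi,$$
which belongs to $\mathcal E$, satisfies $|E-g^2F|\le C^nt^4$ on $|s|=s_1$. Apply (5.9) at the zero $z_m$ of $g$. We get
$$4t^3|\Psi(z_m)|\le C^n(t^4+1/n!)=o(t^3),$$
which contradicts Lemma 5.3. So for small $m$ the support is finite and $N(m)<(3+\zeta)\ell$.

*Lower bound.* Suppose that $n=N(m)\le(3-\zeta)\ell$ along a sequence $m\to0$. Form $T$ in (5.8) from all support points. By symmetry $n$ is even, the coefficients $T_k=T_{-k}$ are real, and $T_n=\pm1$.

For small $t$ we have $n!\le n^n\le t^{-(3-\zeta)}$, that is, $t^3\le t^\zeta/n!$. Corollary 5.1 therefore gives
$$t\varepsilon+t^3+t\|F\|\le C^nt^\zeta/n!.$$
By the definitions of $h$ and $\Phi$,
$$(k-1)!\,[g\Phi]_k=\int\chi_k\,d\pi_m+O(C^kt),\qquad k\ge1.$$
Apply Lemma 5.4 to (5.10), with $E=g\Phi$. For $\nu=\pi_m-\rho$ this yields
$$\Big|\int\chi_k\,d\nu\Big|\le C^nt^\zeta\quad(1\le k<n),\qquad T_n\int\chi_n\,d\nu\ge-C^nt^\zeta.$$
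From (5.1) and $\hat\nu_0=0$ we conclude that $|\hat\nu_k|\le C^nt^\zeta$ for $k<n$, and that $T_n\hat\nu_n\ge-C^nt^\zeta$.

As in the classical bound for the exactness of a quadrature formula, we now integrate $T$:
$$0=\int T\,d\pi_m=\int T\,d\rho+2\sum_{k=1}^nT_k\hat\nu_k\ge T_0\min_\varphi\vartheta_3(\varphi,q)-C^nt^\zeta.$$
Since $T\ge0$, we have $T_0\ge|T_n|=1$. Since also $C^nt^\zeta\to0$, the right side is eventually positive. This contradiction shows that $N(m)>(3-\zeta)\ell$ for small $m$. □

## 6. The risk function for the other losses

Let $d=2$, $\Gamma=\operatorname{diag}(\Gamma_1,\Gamma_2)$ with $\Gamma_1\ne\Gamma_2$, and $p>1$, $p\ne2$. Let $\pi_m$ be a symmetric least favorable prior. For small $m$ it is carried by $S$, by Lemma 4.1. Let $\mu_m$ be the probability measure proportional to $f_v(0)\,\pi_m(dv)$, and put for $j=1,2$
$$V_j=\int v_j^2\,d\mu_m,\qquad A_j=\frac{V_j}{1+(p-2)V_j},\qquad\beta_j=\tfrac14\big(A_1^j\Gamma_1-A_2^j\Gamma_2\big).$$
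Note that $V_1+V_2=1$. By symmetry there is a function $\tilde r$ on $[-1,1]$ with $r(\cos\psi,\sin\psi)=\tilde r(\cos2\psi)$.

**Lemma 6.1.** *In $C^3[-1,1]$ we have $\tilde r=1+\tau r_1+\tau^2r_2+\tau^3r_3+O(\tau^4)$. Here $r_j$ is a polynomial of degree at most $j$ with bounded coefficients. Its coefficient of degree $j$ is $2^jc_j$, where*
$$c_j=\frac1{j!}\Big(\beta_1\partial_z+\frac{\beta_2}2\partial_z^2\Big)^j(1-2z)^{p/2}\Big|_{z=0}.\tag{6.1}$$

*Proof.* The Bayes estimate $\delta=\delta(y)$ is the solution of
$$\int|\delta-v|^{p-2}(\delta-v)\,e^{v\cdot y}\,\mu_m(dv)=0.\tag{6.2}$$
At $\delta=y=0$ the derivative of the left side with respect to $\delta$ is the diagonal matrix with entries $1+(p-2)V_j\ge\min(1,p-1)$. By the implicit function theorem, $\delta$ is smooth on a fixed neighborhood of $0$, with derivatives bounded uniformly in $m$. Moreover $\delta(y)=Ay+O(|y|^3)$, where $A=\operatorname{diag}(A_1,A_2)$.

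We also need to keep $\delta$ away from $S$. Suppose that $|\delta|\ge1/2$, and take the inner product of (6.2) with $\delta/|\delta|$. The half circle $v\cdot\delta\le0$ has mass at least $1/2$, and there the integrand is at least $e^{-|y|}/4$. Elsewhere it is at least $-Ce^{|y|}(1-|\delta|)^{\min(1,p-1)}$, because $(v-\delta)\cdot\delta/|\delta|\le1-|\delta|\le|v-\delta|$. Hence
$$1-|\delta(y)|\ge C^{-1}e^{-C|y|}\quad\text{for all }y.$$

For $u=(\cos\psi,\sin\psi)$ the loss equals
$$\Lambda(u,y)=\big(1-2u\cdot\delta(y)+|\delta(y)|^2\big)^{p/2},$$
and by the last bound each of its $\psi$-derivatives is $O(e^{C|y|})$. Split $r(u)=E_0[\Lambda(u,Y)f_u(Y)]$ with a smooth cutoff in $y$ that is supported in the above neighborhood and equals $1$ near $0$. The outer part and its $\psi$-derivatives are $O(e^{-1/(C\tau)})$. In the inner part write the observation as $\tau\Gamma u+\sqrt\tau\,\xi$ and use Taylor's formula. This gives
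$$r(u)=\sum_{j\le3}\frac{\tau^j}{j!}\Big(\Gamma u\cdot\nabla_y+\tfrac12\nabla_y\cdot\Gamma\nabla_y\Big)^j\Lambda(u,y)\Big|_{y=0}+O(\tau^4),$$
in every $C^k$-norm with respect to $\psi$.

The Taylor term of order $i$ in $y$ of $\Lambda$ is a polynomial in $u$ of degree at most $i$. Its part of degree $i$ is the corresponding Taylor term of $(1-2u\cdot Ay)^{p/2}$. So the coefficient of $\tau^j$ is a polynomial in $u$ of degree at most $2j$, and it is even in each coordinate by symmetry. Its part of degree $2j$ is (6.1) with $\beta_1$ and $\beta_2$ replaced by $u\cdot A\Gamma u$ and $u\cdot A^2\Gamma u$.

The coefficient of $e^{2ij\psi}$ is the value of this part at $u=\frac12(1,-i)$, which is $c_j$. The corresponding term $2c_j\cos2j\psi$ is a polynomial in $\cos2\psi$ with leading coefficient $2^jc_j$.

Finally, the $n$th Fourier coefficient of the remainder is $O(\tau^4(1+n)^{-k})$ for each fixed $k$. The derivatives of order at most three of the $n$th Chebyshev polynomial are bounded by $(1+n)^6$ on $[-1,1]$. So the remainder is $O(\tau^4)$ in $C^3[-1,1]$. □

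**Lemma 6.2.** *As $m\to0$ we have $V_1\to x_p$ and $\beta_1-\frac12(p-2)\beta_2\to0$, and $\beta_2$ has a nonzero limit.*

*Proof.* By (6.1),
$$c_1=-p\big(\beta_1-\tfrac12(p-2)\beta_2\big)=\frac p8\big(\Gamma_2k_p(V_2)-\Gamma_1k_p(V_1)\big).$$
Suppose that $c_1$ has a positive limit along a sequence. By Lemma 6.1, $\tilde r$ is then eventually strictly increasing. So the prior is carried by $(\pm1,0)$ and $V_2=0$, which gives $c_1<0$, a contradiction. A negative limit is excluded in the same way. Hence $c_1\to0$, and $V_1\to x_p$ by (3.2).

In particular $A_1$ and $A_2$ have positive limits. If $\beta_2\to0$, then also $\beta_1\to0$. In the limit we would have $A_1\Gamma_1=A_2\Gamma_2$ and $A_1^2\Gamma_1=A_2^2\Gamma_2$, and hence $\Gamma_1=\Gamma_2$, which is excluded. □

*Proof of Theorem 3.3.* By (6.1) and Lemma 6.2,
$$\begin{aligned}c_2&=\frac{p(p-2)}2\Big(\beta_1^2-(p-4)\beta_1\beta_2+\frac{(p-4)(p-6)}4\beta_2^2\Big)\\&=\frac{p(p-2)(6-p)}4\,\beta_2^2+o(1).\end{aligned}$$
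Lemma 6.1 gives $\tilde r''=8c_2\tau^2+O(\tau^3)$, uniformly on $[-1,1]$.

If $2<p<6$, then $\tilde r$ is strictly convex for small $m$, so it can be maximal only at $\pm1$. These values correspond to the four points in (a). Since $V_1\to x_p\in(0,1)$ and $d\mu_m/d\pi_m\to1$ uniformly, all four points are charged, with the stated limiting masses.

If $p<2$ or $p>6$, then $\tilde r$ is strictly concave for small $m$ and has a single maximizer $\cos2\varphi_m$. Then $\cos^2\varphi_m=V_1\to x_p$, and the symmetric prior $\pi_m$ has the form stated in (b).

In both cases any other least favorable prior is carried by the same four points and has the same Bayes estimator. Equation (6.2) and its derivative at $y=0$ then show that its tilted measure has the same first and second moments as $\mu_m$. These moments determine a probability measure on four given points of a circle. This proves uniqueness.

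If $p=6$, then $c_3=-8\beta_1^3$ has a nonzero limit by Lemma 6.2. So $\tilde r'''=48c_3\tau^3+O(\tau^4)$ has no zero for small $m$. By Rolle's theorem the nonnegative function $r^*-\tilde r$ has at most three zeros in $[-1,1]$, counted with multiplicity. An endpoint corresponds to two points of $S$. An interior zero is at least double and corresponds to four points of $S$. Hence $r$ has at most six maximizers, and (c) follows. □

## REFERENCES

Bader, G. and Bischoff, W. (2003). Old and new aspects of minimax estimation of a bounded parameter. In *Mathematical Statistics and Applications: Festschrift for Constance van Eeden*. IMS Lecture Notes Monogr. Ser. 42.

Barletta, L. and Dytso, A. (2026). Fisher information and support complexity of Gaussian mixtures. arXiv:2610.21726.

Berry, J.C. (1990). Minimax estimation of a bounded normal mean vector. *J. Multivariate Anal.* 35, 130–139.

Bischoff, W. and Fieger, W. (1992). Minimax estimators and Γ-minimax estimators for a bounded normal mean under the loss $\ell_p(\theta,d)=|\theta-d|^p$. *Metrika* 39, 185–197.

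Bischoff, W., Fieger, W. and Ochtrop, S. (1995). Minimax estimation for the bounded mean of a bivariate normal distribution. *Metrika* 42, 379–394.

Casella, G. and Strawderman, W.E. (1981). Estimating a bounded normal mean. *Ann. Statist.* 9, 870–878.

DasGupta, A. (1985). Bayes minimax estimation in multiparameter families when the parameter space is restricted to a bounded convex set. *Sankhyā Ser. A* 47, 326–332.

Dytso, A., Barletta, L. and Kramer, G. (2024). On 2 × 2 MIMO Gaussian channels with a small discrete-time peak-power constraint. arXiv:2401.17084.

Dytso, A., Yagli, S., Poor, H.V. and Shamai, S. (2020). The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. *IEEE Trans. Inform. Theory* 66, 2006–2022.

Ghosh, M.N. (1964). Uniform approximation of minimax point estimates. *Ann. Math. Statist.* 35, 1031–1047.

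Gilbarg, D. and Trudinger, N.S. (1983). *Elliptic Partial Differential Equations of Second Order* (Second edition). Springer, Berlin.

Marchand, É. and Perron, F. (2002). On the minimax estimator of a bounded normal mean. *Statist. Probab. Lett.* 58, 327–333.

Wald, A. (1950). *Statistical Decision Functions*. Wiley, New York.

Watson, G.N. (1944). *A Treatise on the Theory of Bessel Functions* (Second edition). Cambridge University Press.

Zinzius, E. (1981). Minimaxschätzer für den Mittelwert θ einer normalverteilten Zufallsgröße mit bekannter Varianz bei vorgegebener oberer und unterer Schranke für θ. *Math. Operationsforsch. Statist. Ser. Statist.* 12, 551–557.
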